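# Learning look-ahead policies of Markov decision processes when their features must also be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann policies are often built on look-ahead features, which are expected values of given functions at the next state. When the transition model is unknown, so are these features, and they are needed at actions that the data rarely contain. We ask whether the policy can still be learned efficiently from a number of samples logarithmic in the number of features. Plugging in a maximum likelihood transition model can require exponentially many samples. Unless NP = RP, no efficient estimator that stays within the model achieves polynomial sample complexity. We give a convex algorithm that leaves the model by adding covariance features. It competes with the best policy built on the true features, and its sample complexity is logarithmic in the number of features and linear in $\Lambda=\min\{1/\mu_{\min},1/p_{\min}\}$, where $\mu_{\min}$ and $p_{\min}$ are the smallest action and transition probabilities. If local pseudorandom generators of every polynomial stretch exist, no polynomial-time algorithm can replace $\Lambda$ by $\Lambda^{1-c}$.

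**Keywords:** Policy learning; Learning transition dynamics; Markov decision processes; Regularization; Computational complexity

## 1. Introduction

An agent in a Markov Decision Process (MDP) usually judges an action by where it leads. A physician compares drugs through their likely effects, and a robot compares moves through the positions it expects to reach. It is therefore natural to model such an agent with *look-ahead features*: expectations of known functions of the next state.

Xu, Zhu and Paschalidis [20] learn a sparse Boltzmann policy and a sparse Boltzmann transition model from (state, action, next state) tuples. They solve two $\ell_1$-regularized logistic regressions and obtain a sample complexity logarithmic in the number of features. Their analysis takes the policy features as given. Their two applications, however, use look-ahead features [20, Sec. 6.2], which depend on the transition model being learned. Does the guarantee hold for these features?

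The difficulty is that a transition model fitted to the data is accurate only on actions that the agent takes. A Boltzmann policy compares all actions. If physicians avoid a harmful drug, the records do not show the harm, and a policy built on the fitted model may prescribe it.

We show that this difficulty is computational, and we determine its cost. Efficient learning is possible if either the agent or the environment has no very small probabilities. When both have them, an efficient learner must in general collect enough data to see the rare events.

### 1.1. Related Work

Hanawal et al. [9] learn sparse policies in a known MDP, where look-ahead features can be computed exactly. Estimating transitions before preferences is classical in dynamic discrete choice [16]. Herman et al. [10] instead apply gradient methods to a nonconvex joint likelihood.

The closest algorithmic work is that of Zeng et al. [21]. They fit a transition model, attach an uncertainty penalty, and then maximize the likelihood of the actions. Their sample bound is tabular, and their benchmark is the best policy for the penalized estimated model. Our benchmark uses the true model, and our penalty is learned from the agent's choices. The use of a penalty that dominates the model error comes from pessimistic offline reinforcement learning [12], where elliptical penalties give bounds polynomial in the dimension. Online bounds for Boltzmann transition models [2,11] are also polynomial in the dimension.

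Foster et al. [5] analyze log-loss imitation for general policy classes, and Proposition 4.5 below is a routine bound of this type. Rohatgi et al. [15] find computational barriers caused by misspecification. Ours hold in a correctly specified model.

We borrow several tools. Our first stage uses the exponential loss of boosting [6] and interaction screening [19], and Lemma 4.2 uses the sampling argument of [17]. Avoiding NP-hardness by enlarging the hypothesis class goes back to [14]. Theorem 6.2 adapts the encoding of local generators by Daniely and Vardi [4] and uses the Chebyshev approximation of conjunctions [13].

### 1.2. Contributions

Let $n$ and $N$ be the numbers of policy and transition features.

1. We give a convex algorithm with sample complexity $\Lambda\log(nN)$ times a polynomial in the other parameters (Theorem 4.4). The agent's policy may be arbitrary, even deterministic. The regret bound of [20] then extends to look-ahead features (Corollary 5.2).
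2. Leaving the model is necessary. Even for $\Lambda\le 52$, plug-in estimation needs exponentially many samples, and estimation within the model from polynomially many samples is NP-hard (Theorem 6.1).
3. Under a standard cryptographic assumption, the exponent of $\Lambda$ is optimal among all polynomial-time algorithms (Theorem 6.2). Without a time limit, $\Lambda$ is not needed (Proposition 4.5).

Section 2 formulates the problem and Section 3 presents the algorithm. Sections 4 and 5 bound its log-loss and regret. Section 6 proves the lower bounds, and Section 7 concludes.

**Notational conventions:** Vectors and matrices are bold, a prime denotes transpose, and logarithms are natural. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 2. Problem Formulation

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ and reward $R$. Let $\mathcal N_s$ be the set of feasible successors of $s$, and put $M=\max_s|\mathcal N_s|$ and $H=|\mathcal A|$. We assume that the graph of feasible transitions is strongly connected. Given features $\boldsymbol\psi(s,a,q)\in[0,1]^N$ and $\mathbf f(s,a,q)\in[0,1]^n$, define

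$$
P_{\boldsymbol\xi}(q|s,a)\propto\exp\{\boldsymbol\xi'\boldsymbol\psi(s,a,q)\},\qquad q\in\mathcal N_s, \tag{1}
$$

$$
\boldsymbol\phi_{\boldsymbol\xi}(s,a)=\sum_qP_{\boldsymbol\xi}(q|s,a)\,\mathbf f(s,a,q),\qquad
\mu_{\boldsymbol\xi,\boldsymbol\theta}(a|s)\propto\exp\{\boldsymbol\theta'\boldsymbol\phi_{\boldsymbol\xi}(s,a)\}. \tag{2}
$$

If $\mathbf f$ does not depend on $q$, this is the model analyzed in [20]. If $\mathbf f$ depends only on $q$, it is the model used in the experiments there.

The true transition parameter satisfies $\|\boldsymbol\xi^*\|_1\le B$ for a known $B\ge1$. The agent follows an arbitrary stationary policy $\mu^*$, with stationary state distribution $\pi^*$. We observe $m$ i.i.d. tuples with law $\pi^*(s)\mu^*(a|s)P_{\boldsymbol\xi^*}(q|s,a)$, and $\mathbb E$ denotes expectation over a fresh tuple. Define

$$
\mu_{\min}=\min_{s,a}\mu^*(a|s),\qquad p_{\min}=\min_{s,a,\,q\in\mathcal N_s}P_{\boldsymbol\xi^*}(q|s,a),\qquad
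\Lambda=\min\Big\{\frac1{\mu_{\min}},\frac1{p_{\min}}\Big\}.
$$

By (1), $\Lambda\le Me^B$. If all feasible transitions have probability at least $0.05$, as in both examples of [20], then $\Lambda\le20$ for every agent.

The log-loss of a policy, and the benchmark available to a learner who knows the true features, are

$$
\zeta(\mu)=\mathbb E[-\log\mu(a|s)],\qquad \zeta^*=\min_{\|\boldsymbol\theta\|_1\le B}\zeta(\mu_{\boldsymbol\xi^*,\boldsymbol\theta}).
$$

We write $D(\mu^*\|\mu)$ and $D(P_{\boldsymbol\xi^*}\|P_{\boldsymbol\xi})$ for Kullback–Leibler divergences averaged under $\mathbb E$.

An instance is *realizable* if $\mu^*=\mu_{\boldsymbol\xi^*,\boldsymbol\theta^*}$ with $\|\boldsymbol\theta^*\|_1\le B$. In that case $\zeta(\mu)-\zeta^*=D(\mu^*\|\mu)$. Parameters with at most $r$ nonzero entries, each bounded by $K$, are covered by $B=\max\{1,rK\}$.

## 3. Estimating the Policy with Learned Features

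We make two changes to the method of [20]. First, the transition model used to build the features is fitted with an exponential loss. Writing $\hat{\mathbb E}$ for the average over a batch of tuples, we solve

$$
\min_{\|\boldsymbol\xi\|_1\le B}\ \hat{\mathbb E}\sum_{y\in\mathcal N_s}\exp\Big\{\tfrac12\boldsymbol\xi'\big(\boldsymbol\psi(s,a,y)-\boldsymbol\psi(s,a,q)\big)\Big\}. \tag{3}
$$

At an outcome of probability $p$, this loss has curvature of order $\sqrt p$, whereas the log-loss has curvature of order $p$. This is what gives a bound linear, rather than quadratic, in $\Lambda$.

Second, we enlarge the policy features. Let $\boldsymbol\Sigma_{\boldsymbol\xi}(s,a)$ be the covariance matrix of $\boldsymbol\psi(s,a,q)$ under $q\sim P_{\boldsymbol\xi}(\cdot|s,a)$. If $\boldsymbol\Delta$ is the error of the solution of (3), then $\boldsymbol\Delta'\boldsymbol\Sigma_{\boldsymbol\xi}(s,a)\boldsymbol\Delta$ measures how wrong the fitted model is at $(s,a)$. We cannot compute this quantity. However, it is linear in the entries of $\boldsymbol\Sigma_{\boldsymbol\xi}(s,a)$, with coefficients of $\ell_1$ norm at most $4B^2$. A logistic regression that includes these entries can therefore compete with a policy that penalizes it.

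We solve logistic regressions over an $\ell_1$ ball of radius $\rho$ in $\mathbb R^d$ by the following standard routine, called EG. It makes one pass over the data and runs exponential weights on the $2d$ vertices of the ball. The $i$th iterate is the weighted mean of the vertices. Each vertex is charged its inner product with the gradient of the $i$th log-loss at that iterate. The output is the average iterate.

> **Algorithm 1.** Input: $m$ tuples, $B$, and $\varepsilon,\delta\in(0,1)$.
>
> **Initialization:** Set $J=\lceil\log_2(3/\delta)\rceil$. Form $J$ batches of size $m_1=\lfloor m/(2J)\rfloor$ and a last batch containing the other $m_2\ge m/2$ tuples.
>
> **Feature phase:** For $j=1,\dots,J$, solve (3) on batch $j$ to within $m_1^{-1/2}$ in objective value, obtaining $\hat{\boldsymbol\xi}_j$. Let $\boldsymbol\Phi(s,a)\in\mathbb R^d$ list the entries of $\boldsymbol\Sigma_{\mathbf 0}(s,a)$ and of all the $\boldsymbol\phi_{\hat{\boldsymbol\xi}_j}(s,a)$ and $\boldsymbol\Sigma_{\hat{\boldsymbol\xi}_j/2}(s,a)$. Thus $d=N^2+J(n+N^2)$.
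>
> **Policy phase:** On the last batch, run EG for the model $\tilde\mu_{\mathbf w}(a|s)\propto\exp\{\mathbf w'\boldsymbol\Phi(s,a)\}$ with radius $\rho=\frac{\varepsilon}{10}\sqrt{m_2/\log(3d/\delta)}$. Output the resulting policy $\hat\mu$.
>
> **Transition phase:** On the last batch, run EG for the model (1) with radius $B$. Output the resulting parameter $\check{\boldsymbol\xi}$.

Problem (3) is convex, so the ellipsoid method gives a total running time polynomial in $m,n,N,M,H,B$. The algorithm does not need to know $\Lambda$.

## 4. Log-Loss Guarantees

We begin with the standard guarantee for EG.

**Lemma 4.1.** *Consider a Boltzmann model with $d$ fixed features, each ranging over an interval of length at most one. With probability at least $1-\delta/3$, the expected log-loss of EG on $m_2$ samples exceeds the minimum over the ball by at most $5\rho\sqrt{\log(3d/\delta)/m_2}$.*

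*Proof.* The gradients have $\ell_\infty$ norm at most one. For $2d$ experts with losses in $[-\rho,\rho]$, tuned exponential weights has regret at most $\rho\sqrt{2m_2\log 2d}$ [3, Thm. 2.2]. By convexity, this also bounds the cumulative excess log-loss over the population minimizer.

Each excess lies in $[-2\rho,2\rho]$. By the Azuma–Hoeffding inequality, passing to expected losses adds at most $2\rho\sqrt{2m_2\log(3/\delta)}$, with the stated probability. Divide by $m_2$ and apply Jensen's inequality. □

Now fix one batch of the feature phase, with output $\hat{\boldsymbol\xi}$, and put $\boldsymbol\Delta=\hat{\boldsymbol\xi}-\boldsymbol\xi^*$. At a given $(s,a)$, abbreviate $P_y=P_{\boldsymbol\xi^*}(y|s,a)$, $\hat P_y=P_{\hat{\boldsymbol\xi}}(y|s,a)$ and $\boldsymbol\psi_y=\boldsymbol\psi(s,a,y)$. Let

$$
\mathbf x_{yq}=\tfrac12(\boldsymbol\psi_y-\boldsymbol\psi_q),\qquad t_{yq}=\boldsymbol\Delta'\mathbf x_{yq},\qquad c_{yq}=\sqrt{P_y/P_q},\qquad h(t)=e^t-1-t .
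$$

Then $|t_{yq}|\le B$ and

$$
c_{yq}e^{t_{yq}}=\exp\{\hat{\boldsymbol\xi}'\mathbf x_{yq}\}=(\hat P_y/\hat P_q)^{1/2}.
$$

Let $q^*=q^*(s,a)$ maximize $P_q$, and write $c_y=c_{yq^*}\le1$ and $t_y=t_{yq^*}$. For thresholds $\gamma,\tau\in(0,1)$ with $M\tau\le\gamma/144$, define

$$
U(s,a)=\sum_y\min\{c_yh(t_y),1\},\qquad V(s,a)=\sum_qP_q\,\mathbb 1\{P_q\ge\gamma,\ \hat P_q\le\tau\}.
$$

Here $U$ is a truncated fitting error, and $V$ is the mass of likely outcomes that the fitted model nearly excludes.

**Lemma 4.2.** *Let $\omega=\sqrt{2\log(2N)/m_1}$, and suppose that*

$$
\omega^2\le\frac{\tau}{B^2M^3\log(2M/\tau)}. \tag{4}
$$

*With probability at least $1/2$ over the batch, $\mathbb EU\le54BM^2\omega$ and $\mathbb EV\le500\tau$.*

*Proof.* Let $\mathbb E_{\mathcal X}$ denote expectation over the batch. Symmetrization, Massart's lemma and the contraction lemma [18, Ch. 26] give the following two inequalities:

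$$
\mathbb E_{\mathcal X}\|\hat{\mathbb E}\mathbf g\|_\infty\le2\omega\big(\mathbb E\|\mathbf g\|_\infty^2\big)^{1/2},\qquad
\mathbb E_{\mathcal X}\sup_{\|\mathbf v\|_1\le2B}(\mathbb E-\hat{\mathbb E})\,\varphi(\mathbf v'\mathbf x)\le6B\omega. \tag{5}
$$

Here $\mathbf g\in\mathbb R^N$ has mean zero, $\|\mathbf x\|_\infty\le1/2$, and $\varphi$ is 3-Lipschitz. All three may depend on the tuple.

*Step 1: the empirical error.* The objective (3) at $\hat{\boldsymbol\xi}$, minus its value at $\boldsymbol\xi^*$, equals $\boldsymbol\Delta'\hat{\mathbb E}\mathbf g+\hat{\mathbb E}\Gamma$, where

$$
\mathbf g=\sum_yc_{yq}\mathbf x_{yq},\qquad \Gamma=\sum_yc_{yq}h(t_{yq})\ge0 .
$$

This difference is at most $m_1^{-1/2}\le\omega$. By antisymmetry,

$$
\mathbb E[\mathbf g|s,a]=\sum_{q,y}\sqrt{P_qP_y}\,\mathbf x_{yq}=\mathbf 0.
$$

Also $\|\mathbf g\|_\infty\le\frac12\sqrt{M/P_q}$, so $\mathbb E\|\mathbf g\|_\infty^2\le M^2/4$. Since $\|\boldsymbol\Delta\|_1\le2B$, (5) yields

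$$
\mathbb E_{\mathcal X}\hat{\mathbb E}\Gamma\le2BM\omega+\omega\le3BM\omega. \tag{6}
$$

*Step 2: the bound on $U$.* Since $e^t\ge2t$, we have $|dh/dt|\le2h+1$. Hence $t\mapsto\min\{ch(t),1\}$ is 3-Lipschitz for $0\le c\le1$.

The function $\mathbb 1\{q=q^*\}U$ is at most $\Gamma$, and it is a sum of at most $M$ terms of the form appearing in (5). Using $P_{q^*}\ge1/M$, we get

$$
\frac1M\mathbb E_{\mathcal X}\mathbb EU\le\mathbb E_{\mathcal X}\mathbb E\big[\mathbb 1\{q=q^*\}U\big]\le3BM\omega+6BM\omega .
$$

By Markov's inequality and (6), each of the bounds $\mathbb EU\le54BM^2\omega$ and $\hat{\mathbb E}\Gamma\le18BM\omega$ fails with probability at most $1/6$.

*Step 3: the bound on $V$.* Let $G_{\boldsymbol\xi}=\max_y\boldsymbol\xi'\mathbf x_{yq}$ and $G_0=-\frac12\log(M\tau)$, and define

$$
I_{\boldsymbol\xi}(u)=\mathbb 1\{P_q\ge\gamma,\ G_{\boldsymbol\xi}\ge G_0-u\}.
$$

Some $y$ has $\hat P_y\ge1/M$, so $\hat P_q\le\tau$ implies $G_{\hat{\boldsymbol\xi}}\ge G_0$. Thus $\mathbb EV\le\mathbb EI_{\hat{\boldsymbol\xi}}(0)$.

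Put $k=\lceil2B^2\log(2M/\tau)\rceil\ge3$. There are at most $(2N)^k$ averages $\tilde{\boldsymbol\xi}$ of $k$ vertices of the $\ell_1$ ball of radius $B$. An event of probability $p$ has empirical frequency below $p/2$ with probability at most $e^{-m_1p/8}$. So, except with probability $(2N)^{-k}\le1/6$, all these averages satisfy

$$
\mathbb EI_{\tilde{\boldsymbol\xi}}(1/2)\le2\hat{\mathbb E}I_{\tilde{\boldsymbol\xi}}(1/2)+8k\omega^2. \tag{7}
$$

Now draw the $k$ vertices independently from a distribution with mean $\hat{\boldsymbol\xi}$. For each fixed tuple, Hoeffding's inequality gives $|G_{\tilde{\boldsymbol\xi}}-G_{\hat{\boldsymbol\xi}}|\le1/2$, except with probability $2Me^{-k/(2B^2)}\le\tau$. Averaging (7) over this draw gives

$$
\mathbb EI_{\hat{\boldsymbol\xi}}(0)\le2\hat{\mathbb E}I_{\hat{\boldsymbol\xi}}(1)+3\tau+8k\omega^2 .
$$

If $I_{\hat{\boldsymbol\xi}}(1)=1$, keep only the maximizing $y$ in $\Gamma$. Since $h(t)\ge e^t/2-1$ and $c_{yq}\le\gamma^{-1/2}$,

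$$
\Gamma\ge\frac1{2e\sqrt{M\tau}}-\frac1{\sqrt\gamma}\ge\frac1{12\sqrt{M\tau}} .
$$

Therefore $2\hat{\mathbb E}I_{\hat{\boldsymbol\xi}}(1)\le24\sqrt{M\tau}\cdot18BM\omega\le432\tau$ by (4). Also $8k\omega^2\le24\tau$ by (4). Hence $\mathbb EV\le459\tau$. The three exceptional events have total probability at most $1/2$. □

The next lemma is deterministic. It bounds the model error at every action by a quadratic form, and bounds that form in terms of $U$. Let $T(s,a)$ be the total variation distance between $P$ and $\hat P$, and put

$$
W_0=\boldsymbol\Delta'\boldsymbol\Sigma_{\mathbf 0}(s,a)\boldsymbol\Delta,\qquad W_1=\boldsymbol\Delta'\boldsymbol\Sigma_{\hat{\boldsymbol\xi}/2}(s,a)\boldsymbol\Delta .
$$

**Lemma 4.3.** *At every $(s,a)$,*

$$
\max\{W_1,\ \sqrt{p_{\min}}\,W_0\}\le36B^2U, \tag{8}
$$

$$
T\le2\sqrt{MW_0},\qquad T\le2(M/\tau)^{1/4}\sqrt{W_1}+M\tau+M\gamma+V. \tag{9}
$$

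*Proof.* We have $h(t)-(e^{t/2}-1)^2=2h(t/2)\ge0$ and $1-e^{-|t|/2}\ge|t|/(2+|t|)$. For $|t|\le B$, it follows that

$$
\max\{1,e^t\}\,t^2\le9B^2h(t). \tag{10}
$$

The model $P_{\hat{\boldsymbol\xi}/2}$ gives outcome $y$ the weight $Q_y=\hat P_y^{1/2}/\sum_z\hat P_z^{1/2}\le\min\{1,c_ye^{t_y}\}$. Now $W_1$ is the variance of $2t_y$ under $Q$, so (10) gives

$$
W_1\le4\sum_yQ_yt_y^2\le4\sum_y\min\{B^2,\,9B^2c_yh(t_y)\}\le36B^2U.
$$

Similarly, $\sqrt{p_{\min}}\le c_y\le1$ gives $\sqrt{p_{\min}}\,W_0\le4\sum_yc_yt_y^2\le36B^2U$. This proves (8).

If the log-ratio of two distributions ranges over an interval of length $u$, their total variation distance is at most $1-e^{-u}\le u$. Here the log-ratio is $\boldsymbol\Delta'\boldsymbol\psi_y$ plus a constant. Each $\boldsymbol\Delta'\boldsymbol\psi_y$ is within $\sqrt{MW_0}$ of its uniform mean, which proves the first bound in (9).

For the second, let $\mathcal Y=\{y:\hat P_y>\tau\}$, which is nonempty. On $\mathcal Y$ we have $Q_y\ge\sqrt{\tau/M}$, so $\boldsymbol\Delta'\boldsymbol\psi_y$ is within $(M/\tau)^{1/4}\sqrt{W_1}$ of its mean under $Q$. This bounds the distance between $P$ and $\hat P$ conditioned on $\mathcal Y$. Conditioning moves $\hat P$ by at most $M\tau$ and moves $P$ by at most $M\gamma+V$. □

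We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds for every policy $\mu^*$. If*

$$
m\ge C\,\Lambda\,\log(2nN)\,\frac{B^{11}M^9}{\varepsilon^5}\,\log\frac2\delta, \tag{11}
$$

*then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\zeta(\hat\mu)\le\zeta^*+\varepsilon\qquad\text{and}\qquad D(P_{\boldsymbol\xi^*}\|P_{\check{\boldsymbol\xi}})\le\varepsilon .
$$

*Proof.* We exhibit a good policy in the enlarged class and then apply Lemma 4.1. Set

$$
\gamma=\frac{\varepsilon}{32BM},\qquad \tau=\frac{\gamma}{500M\Lambda},\qquad A=\sqrt{\frac M\tau}=M\sqrt{\frac{500\Lambda}{\gamma}},\qquad \lambda=\frac{BA}{\gamma}.
$$

For $C$ large enough, (11) implies

$$
\omega\le\frac{\varepsilon\gamma}{16000\,B^4M^2A},\qquad \rho\ge\frac{5B^3A}{\gamma}. \tag{12}
$$

Since $\Lambda\le Me^B$, we have $\log(2M/\tau)\le12BM/\gamma$, so (12) implies (4). With probability at least $1-2^{-J}\ge1-\delta/3$, some batch satisfies the conclusions of Lemma 4.2. Fix such a batch.

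Define a penalty $W(s,a)$ and a slack $\alpha(s)$ as follows.

- If $\Lambda=1/p_{\min}$, take $W=\sqrt{p_{\min}}\,W_0$ and $\alpha=0$. Note that $M\sqrt\Lambda\le A$.
- Otherwise $\Lambda=1/\mu_{\min}$. Take $W=W_1$ and $\alpha(s)=M\tau+M\gamma+\sum_bV(s,b)$. Note that $\mathbb E\sum_bV(s,b)\le\Lambda\,\mathbb EV\le\gamma/M$.

In both cases, Lemmas 4.2 and 4.3 give

$$
T(s,a)\le2\sqrt{AW(s,a)}+\alpha(s)\quad\text{for all }(s,a),
$$

together with

$$
\mathbb E\alpha\le3M\gamma,\qquad \mathbb EW\le1944B^3M^2\omega. \tag{13}
$$

Let $\boldsymbol\theta$ attain $\zeta^*$, and put $\beta(s)=B(\gamma+\alpha(s))$. Since $2\sqrt{AW}\le\gamma+AW/\gamma$,

$$
|\boldsymbol\theta'(\boldsymbol\phi_{\hat{\boldsymbol\xi}}-\boldsymbol\phi_{\boldsymbol\xi^*})|\le BT\le\lambda W+\beta .
$$

By the construction of $\boldsymbol\Phi$, there is a vector $\mathbf w$ with

$$
\mathbf w'\boldsymbol\Phi=\boldsymbol\theta'\boldsymbol\phi_{\hat{\boldsymbol\xi}}-\lambda W,\qquad \|\mathbf w\|_1\le B+4B^2\lambda\le\rho .
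$$

Its logit error $F=\mathbf w'\boldsymbol\Phi-\boldsymbol\theta'\boldsymbol\phi_{\boldsymbol\xi^*}$ satisfies $-2\lambda W-\beta\le F\le\beta$. Consequently,

$$
\log\frac{\mu_{\boldsymbol\xi^*,\boldsymbol\theta}(a|s)}{\tilde\mu_{\mathbf w}(a|s)}
=\log\sum_b\mu_{\boldsymbol\xi^*,\boldsymbol\theta}(b|s)e^{F(s,b)}-F(s,a)\le2\beta(s)+2\lambda W(s,a).
$$

The penalty now appears only at the action actually taken. Taking expectations and using (12) and (13),

$$
\zeta(\tilde\mu_{\mathbf w})-\zeta^*\le8BM\gamma+3888\,\lambda B^3M^2\omega\le\frac\varepsilon4+\frac\varepsilon4 .
$$

The last batch is independent of $\boldsymbol\Phi$, and the covariance entries lie in $[-1/4,1/4]$. Lemma 4.1 therefore gives $\zeta(\hat\mu)\le\zeta(\tilde\mu_{\mathbf w})+\varepsilon/2$, except with probability $\delta/3$. Since $B\le\rho$ and $N\le d$, the same lemma gives the bound for $\check{\boldsymbol\xi}$, again except with probability $\delta/3$. □

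We have not optimized the exponents of $B$, $M$ and $\varepsilon$. If computation is free, the factor $\Lambda$ can be dropped.

**Proposition 4.5.** *Suppose the instance is realizable and $\boldsymbol\xi^*,\boldsymbol\theta^*$ each have at most $r$ nonzero entries. Minimize the empirical log-loss of $\mu_{\boldsymbol\xi,\boldsymbol\theta}$ over all such pairs with $\ell_1$ norms at most $B$. With probability at least $1-\delta$, the minimizer has excess log-loss at most $\varepsilon$ once*

$$
m\ge CB^2\varepsilon^{-2}\big(r\log(2nNB/\varepsilon)+\log(2/\delta)\big).
$$

*Proof.* The losses lie in $[\log H-B,\log H+B]$. Moving both parameters by at most $u$ in $\ell_1$ changes each logit by at most $2Bu$, and hence each loss by at most $4Bu$.

Take $u=\varepsilon/(32B)$. The parameter set has a $u$-net of size at most $(nN)^r(3B/u)^{2r}$. By Hoeffding's inequality, empirical and expected losses agree within $\varepsilon/4$ on the net. They then agree within $\varepsilon/2$ everywhere, which proves the claim. □

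## 5. Bounds on Regret

Let $\bar R(\boldsymbol\xi,\mu)$ be the average reward of $\mu$ under $P_{\boldsymbol\xi}$, and define

$$
\mathrm{Reg}(\boldsymbol\xi,\mu)=\bar R(\boldsymbol\xi^*,\mu^*)-\bar R(\boldsymbol\xi,\mu).
$$

With an estimated $\boldsymbol\xi$, this is the regret of [20]. With $\boldsymbol\xi=\boldsymbol\xi^*$, it is the loss from deploying $\mu$ in the true system. The perturbation argument of [9,20] bounds both.

**Lemma 5.1** ([20, Lemma 5.2]). *Let $\mathbf M_1,\mathbf M_2$ be irreducible stochastic matrices with stationary distributions $\boldsymbol\pi_1,\boldsymbol\pi_2$. Then*

$$
\|\boldsymbol\pi_1-\boldsymbol\pi_2\|_1\le\kappa\|\boldsymbol\pi_1'(\mathbf M_1-\mathbf M_2)\|_1,
$$

*where $\kappa=\|(\mathbf I-\mathbf M_2+\mathbf 1\boldsymbol\pi_2')^{-1}\|_\infty$ is the condition number of $\mathbf M_2$.*

**Corollary 5.2.** *Let $\varepsilon_0=\zeta^*-\zeta(\mu^*)$, which is zero for realizable instances, and let $R_{\max}=\max|R|$. On the event of Theorem 4.4, for $\boldsymbol\xi\in\{\check{\boldsymbol\xi},\boldsymbol\xi^*\}$,*

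$$
|\mathrm{Reg}(\boldsymbol\xi,\hat\mu)|\le R_{\max}(1+2\kappa)\sqrt{2(\varepsilon_0+\varepsilon)},
$$

*where $\kappa$ is the condition number of the chain induced by $P_{\boldsymbol\xi}$ and $\hat\mu$.*

*Proof.* Put $u=\sqrt{2(\varepsilon_0+\varepsilon)}$. By Pinsker's and Jensen's inequalities, the mean $\ell_1$ errors of $\hat\mu$ and of $P_{\boldsymbol\xi}$ are each at most $u$. Apply Lemma 5.1 with the true chain as $\mathbf M_1$. The stationary state distributions then differ by at most $2\kappa u$ in $\ell_1$, so the state-action distributions differ by at most $u+2\kappa u$. □

## 6. Lower Bounds

All instances in this section are realizable and have $n=1$. A learner receives the samples, $B$, and complete tables of the features and rewards. Polynomial time refers to the size of this input.

### 6.1. A Satisfiability Example

Call a learner *proper* if it outputs a pair $(\hat{\boldsymbol\xi},\hat{\boldsymbol\theta})$ and uses the policy $\hat\mu=\mu_{\hat{\boldsymbol\xi},\hat{\boldsymbol\theta}}$. Call it a *plug-in* learner if, in addition, $\hat{\boldsymbol\xi}$ depends on the features and data only through the functions $\boldsymbol\xi\mapsto P_{\boldsymbol\xi}(q_i|s_i,a_i)$. Running the algorithm of [20] for the transitions, and then for the policy with the estimated features, gives a plug-in learner.

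**Theorem 6.1.** *Consider instances with $H=3$, $M=4$ and $p_{\min}\ge1/52$.*

*(i) For every $B\ge60$, every $m\le e^{B/15}/20$ and every plug-in learner, there is such an instance with $N=2$ on which, with probability at least $0.45$, the excess log-loss and both regrets exceed $0.4$. In this instance $R_{\max}=1$, and every chain in the model has $\kappa=1$.*

*(ii) Unless NP = RP, no polynomial-time proper learner achieves excess log-loss $\varepsilon$ with probability $1/2$ on all such instances from $\mathrm{poly}(N,B,1/\varepsilon)$ samples.*

*Proof.* Take a 3-CNF formula with $N-1$ variables and $L$ clauses. The states are $(j,o)\in\mathbb Z_L\times\{0,1,2,3\}$. The successors of $(j,o)$ are the four states $(j+1,\tilde o)$, and $f=\mathbb 1\{\tilde o=0\}$. Write $\boldsymbol\xi=2(u_0,\dots,u_{N-1})$. The logits of $\tilde o=0,1,2,3$ are

$$
a=1:\ (0,0,0,0),\qquad a=2:\ (0,u_0,-u_0,0),\qquad a=3:\ (0,\pm u_{i_1},\pm u_{i_2},\pm u_{i_3}),
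$$

where the indices and signs are those of the literals of clause $j$. Up to a common additive constant, these logits are produced by features in $\{0,\frac12,1\}$.

Suppose the formula is satisfiable and $B\ge\max\{60,3N\}$. Set $\theta^*=B$ and $u_0^*=\log4$, and set $u_i^*=\pm\log4$ according to a satisfying assignment. Then $\|\boldsymbol\xi^*\|_1\le B$ and $p_{\min}\ge1/52$. The look-ahead feature is $1/4$ for action 1 and at most $2/11$ for the other actions. Hence

$$
\mu^*(1|s)\ge1-2e^{-B/15}>0.96. \tag{14}
$$

Consider any pair with $\mu_{\boldsymbol\xi,\theta}(1|j,o)>1/2$. Since $\phi_{\boldsymbol\xi}(s,2)\le1/4=\phi_{\boldsymbol\xi}(s,1)$ for every $\boldsymbol\xi$, we must have $\theta>0$. Then $\phi_{\boldsymbol\xi}(s,3)<1/4$, so some literal of clause $j$ has a positive logit. Thus the assignment $\mathbb 1\{u_i>0\}$ satisfies clause $j$.

Consequently, at the states of any clause that this assignment violates, action 1 has probability at most $1/2$. By (14) and Pinsker's inequality, the divergence from $\mu^*$ exceeds $0.4$ at those states.

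(i) Use the two formulas $x\vee x\vee x$ and $\bar x\vee\bar x\vee\bar x$, with reward $R=\mathbb 1\{a=1\}$. By (14), with probability at least $0.9$ every observed action is 1. On this event all the likelihood functions are identically $1/4$, so $\hat{\boldsymbol\xi}$ has the same conditional law for both formulas. For one of them, it violates the clause with conditional probability at least $1/2$.

When this happens, $\hat\mu(1|s)\le1/2$ at every state, which gives the three lower bounds. Every chain in the model has identical rows, so $\kappa=1$.

(ii) Given a formula, take $B=60+3NL$ and $\varepsilon=0.3/L$. Give the learner tuples with $a=1$ and with $j,o,\tilde o$ independent and uniform. If the formula is satisfiable, then (14), applied to the current and previous steps, shows that each tuple is within $4e^{-B/15}$ of the true law in total variation.

The number of samples is polynomial in $NL$, so the learner succeeds with probability at least $1/2-o(1)$. Each clause has stationary probability $1/L$. A successful output therefore gives a satisfying assignment, which can be verified. This puts 3-SAT in RP. □

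On all these instances $\Lambda\le52$, so Algorithm 1 needs only $\log(2N)\,\mathrm{poly}(B,1/\varepsilon)$ samples at constant confidence.

### 6.2. A Pseudorandom Example

Goldreich's generator [7] is specified by a predicate $Q:\{\pm1\}^k\to\{0,1\}$ and an integer $\sigma>1$. It draws $\nu^\sigma$ independent uniform $k$-tuples $e$ of distinct indices from $\{1,\dots,\nu\}$ and a uniform seed $\mathbf z\in\{\pm1\}^\nu$. It publishes the tuples and their labels $Q(\mathbf z_e)$.

The generator is *secure* if no randomized polynomial-time algorithm, given the tuples, distinguishes these labels from uniform bits with advantage above $1/3$ for all large $\nu$.

**Assumption 1** ([4]). For every $\sigma$, there is a secure predicate of some arity $k=k(\sigma)\ge2$.

**Assumption 2.** Assumption 1 holds with $k(\sigma)=o(\sigma^2)$.

Assumption 2 is weaker than the conjecture of Applebaum and Lovett [1] on XOR-majority predicates, in which $k(\sigma)=O(\sigma)$. Both assumptions concern random tuples. The recent attacks in [8] concern specially constructed expanders.

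**Theorem 6.2.** *Fix $c\in(0,1)$ and $C>0$. Under Assumption 1, no polynomial-time learner has the following property. On every realizable instance with rewards in $[0,1]$, whenever*

$$
m\ge\Lambda^{1-c}(nNBMH)^C, \tag{15}
$$

*it outputs, with probability at least $1/2$, a stationary policy $\hat\mu$ that satisfies $D(\mu^*\|\hat\mu)\le1/50$ or $\mathrm{Reg}(\boldsymbol\xi^*,\hat\mu)\le1/10$.*

*Under Assumption 2, this remains true when $\Lambda$ in (15) is replaced by $\max\{1/\mu_{\min},1/p_{\min}\}$.*

The second statement shows that neither of the two exponents in Theorem 4.4, that of $1/\mu_{\min}$ or that of $1/p_{\min}$, can be lowered by itself.

*Proof.* We build an MDP in which a wrong guess of a label often causes a failure, and the agent almost never guesses wrong.

*Step 1: parameters.* We use a polynomial $p$ of degree $t$ with $p(0)=1$ and $p(j)\le c/4$ for $j=1,\dots,k$. For the first statement, take $p(j)=1-j$ and $t=1$. For the second, take

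$$
p(j)=T_t\Big(\frac{k+1-2j}{k-1}\Big)\Big/T_t\Big(\frac{k+1}{k-1}\Big),\qquad t=\big\lceil\tfrac12\sqrt k\log(8/c)\big\rceil,
$$

where $T_t$ is the Chebyshev polynomial. The denominator is at least $\frac12e^{2t/\sqrt k}\ge4/c$, so in this case $|p(j)|\le c/4$ for $j=1,\dots,k$.

Under the respective assumption, we can fix $\sigma$ and a secure predicate with $\sigma>12Ct/c$. Asymptotic notation below refers to $\nu\to\infty$.

*Step 2: the MDP.* Let $L$ be the largest power of two not exceeding $\nu^\sigma$, and put $\ell=\log L$. Index the first $L$ tuples $e_x$ and their labels $y_x$ by binary strings $x$ of length $\log_2L$.

A state is a pair $(x,o)$ with $o\in\{\star\}\cup\{\pm1\}^k$, where $\star$ means success. Its successors are all pairs $(\tilde x,\tilde o)$ in which $\tilde x$ is obtained from $x$ by dropping the first bit and appending a bit. Thus $M=2(2^k+1)$. The actions are $0$ and $1$. The logit of $(\tilde x,\star)$ is zero, and the logit of $(\tilde x,\mathbf v)$ is

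$$
\ell\,\big[\mathbb 1\{Q(\mathbf v)\ne a\}\;p\big(\mathrm{dist}(\mathbf v,\mathbf z_{e_x})\big)-1\big], \tag{16}
$$

where dist is Hamming distance. The appended bit is always uniform, so $x$ is uniform in stationarity under every policy.

The bracket in (16) is a multilinear polynomial in $\mathbf z$ of degree at most $t$. Its values, and hence its coefficients $b_I(s,a,q)$, are bounded by $k$ in absolute value. Put $b_I=0$ when $\tilde o=\star$. For $|I|\le t$, define

$$
\psi_I=\frac12+\frac{b_I}{2k},\qquad \xi_I^*=2k\ell\prod_{i\in I}z_i .
$$

This realizes the logits in the form (1), with $N\le(\nu+1)^t$ and $B=\lceil2k\ell N\rceil$. Finally, set $f=\mathbb 1\{\tilde o=\star\}$, $\theta^*=2\ell$ and $R=\mathbb 1\{o=\star\}$. The tables given to the learner have size polynomial in $\nu$ and depend on neither the seed nor the labels.

*Step 3: the data.* Put $u=2^kL^{-(1-c/4)}$. Under the action $a=y_x$, success has probability at least $1-u$. Under the other action, the outcome $\mathbf v=\mathbf z_{e_x}$ has logit zero, so success has probability between $1/(2+u)$ and $1/2$.

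Since $\ell u\to0$, the agent takes the wrong action with probability $(1+o(1))/L$, uniformly over states. Hence $1/\mu_{\min}\le2L$ for large $\nu$. With the Chebyshev choice of $p$, all logits lie in $[-(1+c/4)\ell,0]$, so also $1/p_{\min}\le ML^{1+c/4}$.

For either statement, the right side of (15) is therefore $O(L^{1-3c/4}\nu^{3Ct})$. By the choice of $\sigma$, it is at most $m=\lfloor L^{1-c/2}\rfloor$ for large $\nu$.

From the labels alone we can generate tuples $((x,\star),y_x,(\tilde x,\star))$, with $x$ and the appended bit uniform. A true tuple has the same law of $(x,\tilde x)$ and has this form except with probability $O(u)$. Since $mu\to0$, the generated sample is within $o(1)$ of a true sample in total variation.

*Step 4: the distinguisher.* Run the learner on $m$ generated tuples, and accept if

$$
S=\frac1L\sum_x\hat\mu(y_x|x,\star)\ge0.6 .
$$

If the labels are uniform bits, those that were not sampled are independent of $\hat\mu$. Hoeffding's inequality gives $S\le1/2+m/L+o(1)$ with probability $1-o(1)$. So we accept with probability $o(1)$.

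If the labels come from the generator, the learner succeeds with probability at least $1/2-o(1)$. When $D(\mu^*\|\hat\mu)\le1/50$, Pinsker's inequality gives $S\ge0.9-o(1)$.

When instead the regret is at most $1/10$, let $\hat\pi$ be the stationary law under $\hat\mu$, and let $\eta=\hat\pi(o\ne\star)\le0.1+o(1)$. A wrong action fails with probability at least $1/2$, and $x$ is uniform under $\hat\pi$. Therefore

$$
\eta\ge\frac12\sum_x\hat\pi(x,\star)\,\hat\mu(1-y_x|x,\star)\ge\frac12(1-S-\eta),
$$

which gives $S\ge1-3\eta\ge0.7-o(1)$.

The distinguisher thus has advantage at least $1/2-o(1)$, contradicting security. □

## 7. Conclusion

When policy features are computed from an unknown transition model, the two estimation problems of [20] no longer separate. Plugging one estimate into the other can fail on a four-state MDP until the sample is exponentially large. Adding covariance features restores a convex method with logarithmic dependence on the number of features. Its cost is a factor $\Lambda$, whose exponent is optimal in polynomial time under Assumption 1.

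Our upper bound requires a correctly specified transition model. Theorem 6.2 uses a constant $M$ that depends on $c$ and $C$. We leave open whether $\Lambda$ remains necessary for a fixed small $M$, such as the value $M=5$ of a planar grid.
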